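# Gaussian Processes Learn Generic Motion Profiles on SE(3) from Any Trajectory Arc, with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuing robot learns each behavior of its target along one trajectory, yet needs the model elsewhere once the target switches. We determine how much such data reveal. The motion profile lies in the reproducing kernel Hilbert space of a squared exponential kernel on a pose space of dimension $d$, either $SE(3)$ in matrix coordinates or $\mathbb R^d$ with $d\ge2$. The data are $n$ exact poses, equally spaced in time, with velocity labels carrying Gaussian noise of level $\sigma\ge0$. Let $L=\min\{n,\log(n/\sigma^2)\}$. For a dense $G_\delta$ set of profiles and for every nonconstant arc, including periodic and arbitrarily short ones, the largest posterior standard deviation on a compact workspace with nonempty interior is $\exp(-L^{1/d+o(1)})$. The expected uniform error of the posterior mean decays at least as fast. Without noise, no placement of $n$ samples gives the variance a better exponent. Under known switching and the usual gain and boundedness conditions, the ultimate visual pursuit error inherits this rate. For fixed positive noise and large $n$, we also prove that the minimum-variance switching estimate selects the right model on the training arcs, away from their intersections.

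## 1. Introduction

A camera-equipped robot follows a target more closely if it knows how the target's velocity depends on its pose. Omainska, Yamauchi and Fujita (2022) call this dependence a *motion profile*. They let the target switch among several profiles and learn each with a Gaussian process (GP). The posterior variance both sets their ultimate error bound and selects the active model.

In their experiment each model is trained on one closed trajectory. This is natural, because a pursuer cannot choose where the target goes. After a switch, however, the target is in general away from the trajectory on which the new model was trained. The guarantee therefore improves with more data only if data on a curve improve the model on the whole pose space.

Standard variance bounds do not say whether this happens, since they need samples near the test point (Wendland, 2005; Lederer et al., 2019). GP models are nevertheless fitted to single cycles in practice (Heinonen et al., 2018). Scholl et al. (2022) reduce identifiability from one trajectory to the question of whether it is a set of uniqueness. For real analytic fields, Shumaylov et al. (2025) show that a chaotic attractor of dimension above $d-1$ suffices and that a first integral is an obstruction. Boullé et al. (2026) prove that if one input identifies an analytic dictionary model, then almost every input does. These results give neither identifiability from every orbit nor a sharp nonparametric rate.

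Quantitative extrapolation is understood in one variable (Yarotsky, 2013; Demanet and Townsend, 2019) and for polynomials on graphs of entire functions (Coman and Poletsky, 2007). The closest geometric results are qualitative. Generic planar polynomial fields have dense complex trajectories (see Ilyashenko and Yakovenko, 2008), and Loray and Rebelo (2003) construct open families with this property in every dimension.

We prove that, for a generic profile, data from any nonconstant arc make the posterior variance $\Sigma$ satisfy

$$\max_{\mathcal X}\Sigma^{1/2}=\exp\big(-L^{1/d+o(1)}\big),\qquad L=\min\{n,\log(n/\sigma^2)\}\to\infty, \tag{1}$$

on every compact workspace $\mathcal X$ with nonempty interior. Here "generic" is meant in the sense of Baire. The contributions are:

1. an open dense set of profiles for which all trajectories through a given bounded region determine the profile;
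2. the exact exponent in (1), in every dimension $d\ge2$ and for full rigid body kinematics;
3. a vanishing ultimate bound for visual pursuit under known switching;
4. a proof that variance-based switching estimation is asymptotically correct on the training arcs, away from intersections.

Section 2 states the problem, and Section 3 reduces it to complex trajectories. Section 4 builds a differential equation whose solutions spread information at nearly the best possible rate. Section 5 inserts copies of it into an arbitrary profile and proves (1). Section 6 treats pursuit, and Section 7 concludes.

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|f\|_Z=\sup_Z|f|$. For $a,b\in\mathbb C^3$, $\hat ab=a\times b$. The derivative of a function $\ell$ along a vector field $F$ is $F\ell$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $L$.

## 2. Problem Formulation

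### 2.1 Rigid Body Motion

The pose $x$ lies in a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ and obeys

$$\dot x=J(x)V(x), \tag{2}$$

where $V$ is the motion profile. We treat two cases together.

- **Rigid body.** $\mathcal M=SE(3)$, $x=(R,p)\in\mathbb R^{12}$ and $d=6$. The profile is the body velocity $V=(v,\omega)$, and $J(x)V=(R\hat\omega,Rv)$.
- **Velocity field.** $\mathcal M=\mathbb R^d$ with $d\ge2$, and $J=I$.

The complexification $\mathcal M_{\mathbb C}$ is $SO(3,\mathbb C)\times\mathbb C^3$ or $\mathbb C^d$. It is a closed connected submanifold of $\mathbb C^D$. At each of its points, $J$ is an isomorphism onto the tangent space. Both $J$ and its inverse are given by real polynomials.

### 2.2 Motion Profiles and Training Data

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^D$ of

$$\mathrm k(x,x')=\exp\big(-\tfrac12(x-x')^\top\Lambda(x-x')\big),\qquad\Lambda\succ0 .$$

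On $SE(3)$ the kernel thus acts on matrix entries, as in Omainska et al. (2023). This avoids the jump in the axis-angle coordinates used by Omainska et al. (2022).

**Assumption 1.** The profile $V$ belongs to $\mathcal H^d$.

**Assumption 2.** The inputs are $x_i=x(iT/n)$, $i=1,\dots,n$, for a fixed nonconstant solution $x:[0,T]\to\mathcal M$ of (2). The labels are $V(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ and $\sigma\ge0$.

No excitation condition is imposed, and $T>0$ is arbitrary. We define $L$ as in (1), so that $L=n$ when $\sigma=0$. The workspace $\mathcal X\subset\mathcal M$ is compact and has nonempty interior in $\mathcal M$.

## 3. Preliminaries: Gaussian Processes and Complex Trajectories

### 3.1 Gaussian Process Model

Put $\mathrm k_0=\mathrm k(\cdot,0)$. The functions $\mathrm k_0(x)(\Lambda^{1/2}x)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). This has two consequences.

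- **(H1)** Every $f\in\mathcal H$ is entire, with $|f(z)|\le\|f\|_{\mathcal H}e^{C|z|^2}$.
- **(H2)** The functions $\mathrm k_0P$, with $P$ a real polynomial, are dense. If $\deg P\le m$, $m\ge2$, and all coefficients have modulus at most one, then $\|\mathrm k_0P\|_{\mathcal H}\le e^{Cm\log m}$.

Each output is modeled by a zero-mean GP with kernel $\mathrm k$. Let $\mu$ be the vector of posterior means and $\Sigma$ their common posterior variance. Define

$$\mathcal E=\Big\{f\in\mathcal H:\ \|f\|_{\mathcal H}^2+\sigma^{-2}\sum_if(x_i)^2\le1\Big\}.$$

For $\sigma=0$ this means $\|f\|_{\mathcal H}\le1$ and $f(x_i)=0$ for all $i$. The following lemma is standard.

**Lemma 1.** We have $\Sigma(x)=\sup_{f\in\mathcal E}f(x)^2$. If $Z\subset\mathcal M_{\mathbb C}$ is a compact neighborhood of $\mathcal X$, then
$$\mathbb E\,\|V-\mu\|_{\mathcal X}^2\le C\sup_{f\in\mathcal E}\|f\|_Z^2 .$$

*Proof.* Let $\sigma>0$, $\mathsf Sf=(f(x_i))_i$ and $\mathsf A=I+\sigma^{-2}\mathsf S^*\mathsf S$. For $\xi\in\mathcal H$ we have $\sup_{\mathcal E}\langle\xi,f\rangle^2=\langle\xi,\mathsf A^{-1}\xi\rangle$. For $\xi=\mathrm k(\cdot,x)$ this equals $\Sigma(x)$ by the matrix inversion lemma.

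The error in output $j$ is $\mu_j-V_j=\mathsf A^{-1}(\sigma^{-2}\mathsf S^*\epsilon^{(j)}-V_j)$, where $\epsilon^{(j)}$ is the noise in that output. With $\zeta=\mathsf A^{-1}\xi$,
$$\mathbb E\langle\xi,\mu_j-V_j\rangle^2\le\|\zeta\|_{\mathcal H}^2\|V_j\|_{\mathcal H}^2+\sigma^{-2}|\mathsf S\zeta|^2\le\max\{1,\|V_j\|_{\mathcal H}^2\}\,\langle\xi,\mathsf A^{-1}\xi\rangle .$$
For $\sigma=0$ the same conclusions hold with $\mathsf A^{-1}$ replaced by the projection onto $\ker\mathsf S$.

Apply this bound to the real and imaginary parts of evaluation at $z\in Z$, and integrate over $Z$. The mean value inequality in charts bounds $\|V-\mu\|^2_{\mathcal X}$ by $C\int_Z|V-\mu|^2$. ∎

### 3.2 Informative Leaves

Let $F$ be a holomorphic vector field on $\mathcal M_{\mathbb C}$. A nonconstant solution, continued along all paths in complex time, sweeps out a connected immersed Riemann surface called a *leaf*. Multiplying $F$ by a scalar function does not change the leaves away from the zeros of that function.

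Every leaf is unbounded. Otherwise local solutions along it would have a uniform radius of existence. They would then continue to a bounded nonconstant entire solution, contradicting Liouville's theorem.

Let $\mathcal F$ be a locally uniformly bounded family of holomorphic functions on a connected complex manifold. For nonempty open $O$ and compact $Z$, the three-circles theorem along chains of balls gives

$$\|f\|_Z\le C\|f\|_O^{\,c},\qquad f\in\mathcal F. \tag{3}$$

**Definition.** A leaf is *$\beta$-informative* if the following holds for every such family $\mathcal F$ on $\mathcal M_{\mathbb C}$, every disc $\Delta$ in the leaf and every compact $Z\subset\mathcal M_{\mathbb C}$. There is $c>0$ such that, for all large $L$ and all $f\in\mathcal F$,
$$\|f\|_\Delta\le e^{-L}\quad\Longrightarrow\quad\|f\|_Z\le\exp(-cL^\beta).$$

By (3), applied on the leaf and on $\mathcal M_{\mathbb C}$, it suffices to check one compact disc $\Delta$, and one nonempty open set in place of $Z$.

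**Lemma 2.** The leaf of $JV$ through $x(0)$ contains a disc $\Delta$ such that $\|f\|_\Delta\le e^{-cL}$ for all large $L$ and all $f\in\mathcal E$.

*Proof.* Choose $t_*\le T$ such that $x(t)$ is holomorphic near $|t|\le t_*$. By (H1), $f(x(t))$ is bounded there, uniformly in $f\in\mathcal E$. The interval $[0,t_*/10]$ contains at least $cn$ sampling times.

Let $k=\lfloor c'L\rfloor$ with $c'$ small. Since $L\le n$, these times contain at least $cn/k$ disjoint arithmetic progressions with $k$ terms and step at least $c/k$. On one of them,
$$\sum f(x_i)^2\le Ck\sigma^2/n\le Cke^{-L}.$$
Interpolate $f(x(t))$ at this progression. On $|t|\le t_*/10$, Lagrange's formula bounds the interpolant by $C^ke^{-L/2}$, with $C$ independent of $c'$. Hermite's integral formula bounds the remainder by $C(2/9)^k$. For small $c'$ the sum is at most $e^{-cL}$. ∎

## 4. A Robustly Informative Model Equation

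We now construct an equation in which one solution returns many times to a fixed transversal, at a small cost in harmonic measure. The ingredients are classical: the Riccati equation of the modular function (see Nehari, 1952), Cantor sets of dimension close to one as in Jarník (1928), and the two-constants theorem (Ransford, 1995).

### 4.1 The Model

Let $\lambda:\mathbb H\to\mathbb C\setminus\{0,1\}$ be the modular covering of the twice-punctured plane by the upper half-plane. It is invariant under the group $\Gamma(2)$ of matrices in $SL_2(\mathbb Z)$ congruent to $I$ modulo 2. Let $\tau(w)$ be its inverse on $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ with $\tau(1/2)=\mathrm i$. Then $|\tau|=1$ on the line $\operatorname{Re}w=1/2$, and $|\tau(w)|\to1$ as $w\to\infty$. The Schwarzian derivative of $\tau$ is $2A$, where
$$A(w)=\frac{w^2-w+1}{4w^2(w-1)^2}.$$
Direct differentiation shows that
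$$Y(w,u)=\frac{\tau'(w)}{\tau(w)-u}-\frac{\tau''(w)}{2\tau'(w)}$$
solves $Y'=-Y^2-A$. Under continuation it has poles only where $\tau=u$. It is unchanged if the same Möbius map is applied to $\tau$ and $u$.

For a large $K$, the *model equation* for $y\in\mathbb C^{d-1}$ is

$$\frac{dy_j}{dw}=-y_j^2-A(w-\mathrm ijK),\qquad j=1,\dots,d-1. \tag{4}$$

Put
$$\mathbb D=\{|u|\le1/20\},\quad\mathbb D'=\{|u|\le\theta\},\quad B=\mathbb D^{d-1},\quad B'=(\mathbb D')^{d-1},$$
where $\theta$ is small. For $u$ in a neighborhood of $B$, the solution with *label* $u$ is $y_j=Y(w-\mathrm ijK,u_j)$. It has no pole on $\operatorname{Re}w=1/2$.

Let $\Delta_0$ be a closed disc about $1/2$ on which $|\tau-\mathrm i|\le1/2$. Put $\Delta_j=\Delta_0+\mathrm ijK$ and $w_1=1/2+\mathrm iK$. The label is a holomorphic coordinate on the transversal $w=w_1$. We use this coordinate to label solutions of nearby equations as well.

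### 4.2 Propagation of Smallness

**Lemma 3.** Let $0<\beta<1/d$. There are $\theta,K,\eta>0$ and a bounded open set $\Omega\subset\mathbb C^d$, whose closure avoids the poles of (4), with the following property.

Consider a holomorphic equation on $\Omega$ whose right side differs from that of (4) by less than $\eta$, and a solution $y(w)$ with label in $B'$. Then $y$ is defined over $\Delta_1$. Moreover, there is a nonempty open $O\subset\Omega$ such that, for large $L$, every holomorphic $g$ on $\Omega$ with $|g|\le1$ satisfies
$$\sup_{w\in\Delta_1}|g(w,y(w))|\le e^{-L}\quad\Longrightarrow\quad\|g\|_O\le\exp(-cL^\beta).$$

*Proof.* Fix $\kappa\in[1/2,1)$ with $\kappa/(\kappa+d-1)>\beta$. We choose $\theta$, a large integer $Q$, the shift $K$, a word length $m$ and finally $\eta$, in this order.

*Step 1: a Cantor set.* Consider the coprime pairs $(b,q)$ with $b$ even, $q$ odd, $Q\le q\le2Q$ and $0<b<\theta Q/2$. Coprime pairs of this parity have density $2/\pi^2$. Their number $N$ is therefore at least $\theta Q^2/10$ for large $Q$.

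For each pair choose an even $q'\in[q,3q)$ with $bq'\equiv-1\pmod q$, and put $a=(1+bq')/q\le q'$. Then $\gamma(u)=(au+b)/(q'u+q)$ belongs to $\Gamma(2)$. On $\mathbb D$ we have $0.85\,q\le|q'u+q|\le1.15\,q$, and hence

$$\frac{|u-u'|}{8Q^2}\le|\gamma(u)-\gamma(u')|\le\frac{2|u-u'|}{Q^2},\qquad\Big|\gamma(u)-\frac bq\Big|\le\frac1{17Q^2}. \tag{5}$$

The fractions $b/q$ are at least $1/(4Q^2)$ apart. So the discs $\gamma(\mathbb D)$ are more than $1/(8Q^2)$ apart, and they lie in the interior of $\mathbb D'$. Let $\mathcal K=\bigcup_\gamma\gamma(\mathcal K)$ be the attractor of these $N$ maps, and $\nu$ its invariant probability measure with equal weights.

Take $Q$ so large that $(8Q^2)^\kappa\le N$. We claim that, with an absolute constant $C$,

$$\nu(U)\le C(r/\theta)^\kappa\quad\text{whenever }\operatorname{diam}U\le r. \tag{6}$$

If $r\ge1/(8Q^2)$, then $U$ meets at most $CrQ^2$ of the discs, because the fractions lie on a line. Thus $\nu(U)\le\min\{1,Cr/\theta\}$, which gives (6). For smaller $r$, the set $U$ meets at most one disc. Pulling back multiplies its mass by $N$ and its diameter by at most $8Q^2$, so (6) follows by induction.

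The potential $\phi(u)=\int\log|u-v|\,d\nu(v)$ is harmonic off $\mathcal K$. Write $\nu_u(r)=\nu\{|v-u|\le r\}$. By (6),
$$\phi(u)\ge\log\theta-\int_0^\theta\nu_u(r)\frac{dr}r\ge\log\theta-C_1,$$
where $C_1>0$ is absolute. For $\delta=|u-u'|$, it also gives
$$\phi(u')-\phi(u)\le\int_0^\infty\frac{\nu_u(r)\,\delta\,dr}{r(r+\delta)}\le C_{\theta,\kappa}\,\delta^\kappa ,$$
so $\phi$ is $\kappa$-Hölder. Further, $\phi\le\log2\theta$ on $\mathbb D'$, and $\phi\ge-\log40$ on $\partial\mathbb D$ if $\theta\le1/40$. Since $C_1$ is absolute, we can fix $\theta$ at the outset so that

$$160\,\theta\le e^{-1},\qquad\log(40\theta)+(d-1)(\log2+C_1)\le-1. \tag{7}$$

Put $\Phi(u)=\sum_j\phi(u_j)$ for $u\in B$.

*Step 2: the cost of a return.* Let $W_0=\{\tau\in\mathbb H:1/5<|\tau|<2\}$. For $\tau\in\tau(\Delta_0)$,
$$\gamma^{-1}(\tau)=-\frac q{q'}+\frac1{q'(a-q'\tau)},\qquad\operatorname{Im}\gamma^{-1}(\tau)=\frac{\operatorname{Im}\tau}{|a-q'\tau|^2}\ge\frac1{450Q^2}.$$
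These points lie within $O(Q^{-2})$ of the segment $[-1,-1/3]$. By Hopf's lemma, the harmonic measure of $\tau(\Delta_0)$ in $W_0$ is at least $c\operatorname{Im}\tau$ near that segment.

Truncate $W_0$ to the Jordan domain $W=W_0\cap\{\operatorname{Im}\tau>\varepsilon\}$. For small $\varepsilon$, the harmonic measure in $W$ is still at least $c_0Q^{-2}$ on every $\gamma^{-1}\tau(\Delta_0)$. Here $c_0$ does not depend on $Q$.

The set $\lambda(\overline W)$ is compact. Choose $K$ so large that $\tau(w+\mathrm ilK)$ is defined and has modulus above $1/2$ for all $w\in\lambda(\overline W)$ and all integers $l\ne0$.

Fix $j$ and substitute $w=\lambda(\tau)+\mathrm ijK$ in (4). Every solution with label in $B$ is then holomorphic near $\overline W$. For its $j$th component this holds because $\overline W$ misses $\mathbb D$. For the other components it holds by the choice of $K$. On $\gamma^{-1}\tau(\Delta_0)$ it equals the solution over $\Delta_j$ whose label has $u_j$ replaced by $\gamma(u_j)$. By the two-constants theorem, a bound $|g|\le e^{-L}$ over $\Delta_j$ passes to this new solution with $L$ replaced by $c_0Q^{-2}L$.

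We can also pass between the discs $\Delta_j$ without changing the label. To do so, use a thin Jordan neighborhood of the discs and of the vertical segment that joins them. This multiplies $L$ by a positive constant.

Perform $m$ returns at each of $\Delta_1,\dots,\Delta_{d-1}$ and then go back to $\Delta_1$. The resulting label maps are all the products $h=(h_1,\dots,h_{d-1})$ of words of length $m$ in the maps $\gamma$. Each multiplies $L$ by at least
$$\omega=c_1(c_0Q^{-2})^{m(d-1)},$$
where $c_1$ is independent of $m$. Let $\Omega$ be a small neighborhood of all the compact pieces of solutions used above.

*Step 3: perturbation.* We have used finitely many continuations over compact simply connected domains. For small $\eta$ they remain possible for the perturbed equation and stay in $\Omega$. The domains are unchanged, so the factor $\omega$ is unchanged. Each $h$ becomes a holomorphic map $\tilde h$, as close to $h$ near $B$ as we wish. For small $\eta$ we therefore have:

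- **(a)** $\tilde h(B)\subset B'$.
- **(b)** $\mathcal K^{d-1}\subset\bigcup_h\tilde h(B')$.
- **(c)** $\Phi$ oscillates by at most $1/(2\chi)$ on each $\tilde h(B)$, where $\chi=c_2(Q^2/2)^{\kappa m}$ and $c_2$ is independent of $m$.

For (b), note that $\mathcal K^{d-1}=\bigcup_hh(\mathcal K^{d-1})$ is a compact subset of the interior of $B'$. Since $h^{-1}\circ\tilde h$ is close to the identity, its image of $B'$ contains $\mathcal K^{d-1}$ by Brouwer's theorem. Property (c) follows from (5) and the Hölder bound. We take $m$ large enough that $\chi\ge2$.

*Step 4: from the returns to an open set.* Let $E_0=\{u_0\}$, where $u_0$ is the label of $y$, and let $E_{k+1}=\bigcup_h\tilde h(E_k)$. Put $C_2=2(d-1)(\log2+C_1)$. We claim that every $G$ holomorphic near $B$ satisfies

$$\|G\|_{B'}\le\max\big\{e^{-\chi^k}\|G\|_B,\ e^{C_2\chi^k}\|G\|_{E_k}\big\}. \tag{8}$$

For $k=0$, the Schwarz lemma gives $\|G\|_{B'}\le|G(u_0)|+80\theta\|G\|_B$, and (8) follows from (7).

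Assume (8) for $k$, let $G\not\equiv0$, and put $t=\chi^{k+1}$. Let $u^*$ maximize $|G|e^{-t\Phi}$ on $B$. The logarithm of this function is subharmonic in each variable off $\mathcal K$. Moving one coordinate at a time, we may therefore assume that each $u_j^*$ lies in $\mathcal K\cup\partial\mathbb D$. For $u\in B'$,

$$|G(u)|\le|G(u^*)|\,e^{t(\Phi(u)-\Phi(u^*))}. \tag{9}$$

Suppose some $u_j^*$ lies on $\partial\mathbb D$. Then the bounds on $\phi$ and (7) give $\Phi(u)-\Phi(u^*)\le-1$. So (9) yields the first alternative in (8) for $k+1$.

Otherwise, (b) gives an $h$ with $u^*\in\tilde h(B')$. By maximality and (c), $\|G\circ\tilde h\|_B\le e^{\chi^k/2}|G(u^*)|$. Applying (8) to $G\circ\tilde h$ gives
$$|G(u^*)|\le\max\big\{e^{-\chi^k/2}|G(u^*)|,\ e^{C_2\chi^k}\|G\|_{E_{k+1}}\big\}.$$
As $G(u^*)\neq0$, the second term must be the bound. Insert it in (9), and use $\Phi(u)-\Phi(u^*)\le C_2/2$ and $\chi\ge2$. This gives the second alternative for $k+1$ and proves (8).

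Now let $y(w;u)$ be the perturbed solution with label $u$. Fix $w\in\Delta_1$ and take $G(u)=g(w,y(w;u))$. Steps 2 and 3 give $\|G\|_{E_k}\le e^{-\omega^kL}$. Choose the largest $k$ with $(C_2+1)\chi^k\le\omega^kL$. Then
$$\|G\|_{B'}\le e^{-\chi^k}\le\exp(-cL^{\beta'}),\qquad\beta'=\frac{\log\chi}{\log(\chi/\omega)} .$$
The points $(w,y(w;u))$, with $(w,u)$ in the interior of $\Delta_1\times B'$, form the required open set $O$. Finally,
$$\lim_{m\to\infty}\beta'=\frac{\kappa\log(Q^2/2)}{\kappa\log(Q^2/2)+(d-1)\log(Q^2/c_0)},$$
which tends to $\kappa/(\kappa+d-1)>\beta$ as $Q\to\infty$. Taking first $Q$ and then $m$ large completes the proof. ∎

## 5. Convergence Analysis

### 5.1 All Trajectories of a Generic Profile Are Informative

We first make the vector field vanish on distant complex hypersurfaces that every relevant leaf must cross. Near them, an arbitrarily small perturbation dominates the field and can imitate (4). Realizing local perturbations by approximation theory is a known device for generic holomorphic foliations (see Firsova, 2011).

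We use the Oka–Weil theorem together with Cartan's extension theorem (Hörmander, 1990), in the following form. If $Z\subset\mathcal M_{\mathbb C}$ is compact and polynomially convex, then every function holomorphic near $Z$ in $\mathcal M_{\mathbb C}$ is a uniform limit of polynomials on $Z$.

**Theorem 1.** Let $0<\beta<1/d$, and fix a bounded subset of $\mathcal M$. There is an open dense set of $V\in\mathcal H^d$ for which every leaf of $JV$ meeting this subset is $\beta$-informative.

*Proof.* By (H2), it suffices to start from $V=\mathrm k_0P$ with $P$ polynomial, and to find an arbitrarily close profile that has the property on a whole neighborhood. We work with the polynomial field $F=JP$, which has the same leaves as $JV$.

Since $J$ has a polynomial inverse, each of the following operations changes the profile arbitrarily little in $\mathcal H^d$:

- adding a real polynomial tangent field of bounded degree with small coefficients;
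- multiplying by a real polynomial of bounded degree whose coefficients are close to those of $1$.

*Step 1: no zeros at infinity.* Let $\mathcal C$ be the compact set of limit points of $z/|z|$ as $z\to\infty$ in $\mathcal M_{\mathbb C}$. Fix $m>\max\{1,\deg F\}$. We construct a real homogeneous field $F_\infty$ of degree $m$ that is tangent to $\mathcal M_{\mathbb C}$ and has no zero on $\mathcal C$.

For $\mathbb R^d$, take $F_\infty=(z_1^m,\dots,z_d^m)$. For $SE(3)$, take
$$F_\infty(R,p)=\big(\hat a(R)R+R\,\hat b(R),\ (p_1^m,p_2^m,p_3^m)\big),$$
where $a$ and $b$ are vectors of forms of degree $m-1$.

On $\mathcal C$ we have $R^\top R=RR^\top=0$. If $R=0$, then $p\ne0$ and $F_\infty\neq0$. Otherwise $R=uv^\top$ with $u^\top u=v^\top v=0$. Up to scale, these matrices form a surface. At each of them, the equation $(a\times u)v^\top+u(v\times b)^\top=0$ imposes three independent linear conditions on the forms $(a,b)$. The forms that admit a zero therefore lie in a proper algebraic subset, and some real choice avoids it.

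Replace $F$ by $F+\varepsilon F_\infty$ with $\varepsilon>0$ small. Then

$$\varrho^{-m}F(\varrho z)\to\varepsilon F_\infty(z)\qquad(\varrho\to\infty) \tag{10}$$

locally uniformly. Write $\mathcal S_\varrho=\mathcal M_{\mathbb C}\cap\{|z|=\varrho\}$. Fix $\varrho_0$ so large that $F$ has no zero on $\mathcal S_{\varrho_0}$ and the given bounded set lies in $\{|z|<\varrho_0\}$. Leaves are connected and unbounded, so it suffices to treat the leaves through $\mathcal S_{\varrho_0}$.

*Step 2: hypersurfaces that these leaves cross.* Choose a real polynomial $\ell_0$ with $\ell_0(0)=0$ that is nonconstant along every nonconstant solution of $F_\infty$. Such a polynomial exists in degree at most $D+1$. Indeed, at each point where $F_\infty\ne0$, the vanishing of the first $D+1$ time derivatives imposes $D+1$ independent linear conditions on $\ell_0$. The point has only $D$ parameters, so the excluded polynomials lie in a proper algebraic subset.

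The solution of $F_\infty$ through any point of $\mathcal C$ thus crosses some nonreal level of $\ell_0$ transversally. A transversal crossing persists under small changes of the point and the field. By compactness and (10), there are nonreal numbers $a_1,\dots,a_{N_1}$ with the following property for all large $\varrho$. With
$$\ell(z)=\ell_0(z/\varrho),$$
every leaf of $F$ through $\mathcal S_\varrho$ meets one of certain compact sets
$$Z_i\subset\{z\in\mathcal M_{\mathbb C}:\ \ell=a_i,\ F\ell\ne0\},\qquad i=1,\dots,N_1 .$$
This includes every leaf through $\mathcal S_{\varrho_0}$. The numbers $a_i$ do not depend on $\varrho$, whereas the coefficients of $\ell$ tend to zero as $\varrho\to\infty$.

*Step 3: an entrance to the model.* Take $\Omega$ and $\eta$ from Lemma 3. Choose $w_*$ below $w_1$ on the line $\operatorname{Re}w=1/2$, outside the $w$-projection of $\overline\Omega$. Let $y_*$ be the value at $w_*$ of the solution of (4) with label $0$. Let $\mathcal Y$ be a closed ball about $y_*$ whose interior contains this solution over $[w_*,w_1]$ and the $y$-projection of $\overline\Omega$.

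Gronwall's inequality gives a small $r_*>0$ with the following *entrance property*. Perturb (4) on $[w_*,w_1]\times\mathcal Y$ by a term whose supremum over $\mathcal Y$ has integral at most $r_*$ along the segment. Then every solution that starts with $|w-w_*|\le r_*$ and $|y-y_*|\le2r_*$ stays in $\mathcal Y$. It reaches $w_1$ with a label in the interior of $B'$.

*Step 4: charts with a bounded number of colors.* Tile $\mathbb C^D$ by congruent cubes of diameter $r_*\delta/2$. In each cube that meets $Z_i$, pick $z_0\in Z_i$ and set
$$y=y_*+\Pi(z-z_0)/\delta .$$
Here $\Pi$ is the orthogonal projection onto the tangent space of $\mathcal M_{\mathbb C}\cap\{\ell=a_i\}$ at $z_0$, identified unitarily with $\mathbb C^{d-1}$.

For small $\delta$, the functions $(\ell,y)$ are coordinates on $\mathcal M_{\mathbb C}$ near a closed polydisc of radius $C\delta$ about the center of the cube. Their range contains a neighborhood of $\{a_i\}\times\mathcal Y$. The constant $C$ depends only on $\mathcal Y$ and $r_*$. Points of $Z_i$ in the cube satisfy $|y-y_*|<r_*$.

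Color the cubes periodically, with period $N_0$ in each real direction. For large $N_0$, the polydiscs of one color are components of a product of finite unions of disjoint closed discs. Their union is therefore polynomially convex, and so is its intersection with $\mathcal M_{\mathbb C}$. Call a pair consisting of an index $i$ and a color a *class*. There are at most $N_1N_0^{2D}$ classes, and **this bound does not depend on $\varrho$**.

For each class, apply Oka–Weil to the components of $y_j^2\partial_{y_j}$ and $\partial_{y_j}$ in the frame $J$. This gives polynomial tangent fields $X_j$ and $X_j'$ that approximate them in all charts of the class at once. Put
$$X_w=-\sum_j\big(X_j+A(w-\mathrm ijK)X_j'\big).$$
In these charts, the $y$-components of

$$X_w-\frac{X_w\ell}{F\ell}\,F \tag{11}$$

approximate the right side of (4). We make the error smaller than $\eta/4$ for $(w,y)\in\overline\Omega$, and its integral over $[w_*,w_1]$ smaller than $r_*/2$.

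*Step 5: the perturbation.* Choose a small $t_0>0$. Give each class its own level $a$ with $|a-a_i|<t_0$, so that different classes have levels with different real parts. For small $r>0$, define for each class
$$w=w_*+\frac r{\ell-a},\qquad E=\frac{dw}{d\ell}\,\big[(F\ell)X_w-(X_w\ell)F\big].$$
Then $E\ell=0$ identically, and $E=O(r)$ on compact sets that avoid $\{\ell=a\}$. With $\overline E(z)=\overline{E(\bar z)}$, set
$$F_r=F+\sum_{\text{classes}}(E+\overline E).$$

The denominators of $E$ are cleared by
$$\Big(1-\frac\ell a\Big)^2\prod_b\Big(1-\frac\ell a+\frac r{a(b-w_*)}\Big)^2,$$
where $b$ runs over the $2(d-1)$ poles of (4). Let $\Xi_r$ be the product of these polynomials and their conjugates over all classes. Then $\widetilde F=\Xi_rF_r$ is a real polynomial tangent field.

As $r\to0$, $\widetilde F$ has bounded degree and tends coefficientwise to $\Xi_0F$. The polynomial $\Xi_0$ is a product of factors $1-\ell/a$ and $1-\ell/\bar a$, and their number is bounded independently of $\varrho$. Hence $\Xi_0\to1$ with bounded degree as $\varrho\to\infty$. So $\widetilde F$ defines a profile as close to the original one as we wish, provided $\varrho$ is chosen first and $r$ last.

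*Step 6: every leaf enters a copy of the model.* In a chart of a given class, use $(w,y)$ as coordinates. Since $F_r\ell=F\ell$, the leaves of $F_r$ solve an equation for $dy/dw$. Its right side is the $y$-component of (11) plus

$$\frac{d\ell}{dw}\cdot\frac{(F_r-E)y}{F\ell}. \tag{12}$$

For small $r$, the relation $\ell=a+r/(w-w_*)$ embeds $\overline\Omega$ in the chart. There (12) is $O(r)$ and $\Xi_r\ne0$. Thus the leaves of $\widetilde F$ satisfy an equation within $\eta/2$ of (4) on $\overline\Omega$.

Let $z\in\mathcal S_{\varrho_0}$. Its $F$-leaf meets some $Z_i$ at a point with $|y-y_*|<r_*$ in some chart. For small $t_0$, it continues to a point with
$$\ell=a-\mathrm it_0,\qquad|y-y_*|<2r_*,$$
where $a$ is the level of that chart's class.

Neither this point nor $z$ lies on a chosen level or its conjugate. For $z$, this is because $\ell$ is small on $\mathcal S_{\varrho_0}$. As $\ell$ is nonconstant on the leaf, we can join the two points by a path in the leaf that avoids all these levels. Near this path $F_r\to F$ and $\Xi_0\neq0$. For small $r$, the $\widetilde F$-leaves through all points near $z$ therefore also reach $\ell=a-\mathrm it_0$ with $|y-y_*|<2r_*$. By compactness, one $r$ works for all $z\in\mathcal S_{\varrho_0}$.

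At the point reached, $w=w_*+\mathrm ir/t_0$. Move $w$ up the vertical segment to $w_1$. Then $\ell$ moves monotonically from $a-\mathrm it_0$ towards $a$. It stays a fixed distance from the other levels and from all conjugate levels, and $\Xi_r\neq0$ along the way. For small $r$, the integral of the supremum of (12) over $\mathcal Y$ is at most $Ct_0$, where $C$ depends only on $F$ and the charts. We choose $t_0$ with $Ct_0<r_*/2$. By the entrance property, the leaf reaches $w_1$ with a label in the interior of $B'$. Lemma 3 shows that it is $\beta$-informative.

*Step 7: openness.* Two conditions were used. First, the equation is uniformly within $\eta$ of (4) on finitely many compact copies of $\overline\Omega$. Second, each point of the compact set $\mathcal S_{\varrho_0}$ is joined within its leaf to a transversal $w=w_1$, at a label in the interior of $B'$. Both conditions persist under locally uniform perturbation of the field. By (H1), they hold on a neighborhood in $\mathcal H^d$. ∎

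### 5.2 The Exact Exponent

The matching lower bound is a dimension count and needs no genericity.

**Lemma 4.** Under Assumptions 1 and 2, let $U\subset\mathcal M$ be nonempty and open. For large $L$ there is $f\in\mathcal E$ with
$$\|f\|_U\ge\exp(-CL^{1/d}\log L).$$
If $\sigma=0$, this holds for arbitrary inputs $x_1,\dots,x_n\in\mathcal M$, with $C$ independent of them.

*Proof.* Choose $d$ of the ambient coordinates that form a chart on a bounded part of $U$. Consider $f=\mathrm k_0P$, where $P$ is a polynomial of degree at most $m$ in these coordinates.

If $L=n$, require $f(x_i)=0$ for all $i$. Otherwise, require $f(x(t))$ to vanish to order $k=\lceil C'L\rceil$ at $t=0$. The arc extends holomorphically to a neighborhood of a closed Jordan domain whose interior contains $[0,T]$. The Riemann mapping theorem, the Schwarz lemma and (H1) then give
$$|f(x(t))|\le Ce^{-ck}\|f\|_{\mathcal H},\qquad t\in[0,T].$$
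For large $C'$ this is at most $e^{-L/2}\|f\|_{\mathcal H}=\sigma n^{-1/2}\|f\|_{\mathcal H}$. In both cases $f/(\sqrt2\|f\|_{\mathcal H})\in\mathcal E$ whenever $f\ne0$.

We have imposed $O(L)$ linear conditions on a space of dimension $\binom{m+d}d$. So a nonzero $P$ exists with $m=O(L^{1/d})$. Normalize its largest coefficient to have modulus one. Its maximum on a fixed cube is then at least $C^{-m}$, while $\|f\|_{\mathcal H}\le e^{Cm\log m}$ by (H2). ∎

These results combine to give the main theorem.

**Theorem 2.** There is a dense $G_\delta$ set $\mathcal G\subset\mathcal H^d$ with the following property. Let $V\in\mathcal G$, let the data come from any arc as in Assumption 2, and let $0<\beta<1/d$. Then, for all sufficiently large $L$,

$$\exp(-CL^{1/d}\log L)\le\max_{\mathcal X}\Sigma^{1/2}\le\exp(-L^\beta), \tag{13}$$

$$\mathbb E\,\max_{\mathcal X}|V-\mu|\le\exp(-L^\beta). \tag{14}$$

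In particular, (1) holds. For a fixed $\beta$ and arcs that start in a fixed bounded set, (13) and (14) hold on an open dense set of profiles.

*Proof.* Let $\mathcal G$ be the intersection of the sets from Theorem 1, over all rational exponents in $(0,1/d)$ and all balls of integer radius. It is dense by Baire's theorem.

Pick a rational $\beta'\in(\beta,1/d)$. The leaf through $x(0)$ is $\beta'$-informative, and the unit ball of $\mathcal H$ is locally uniformly bounded. For every compact $Z\subset\mathcal M_{\mathbb C}$, Lemma 2 therefore gives
$$\sup_{f\in\mathcal E}\|f\|_Z\le\exp(-cL^{\beta'}).$$
Lemma 1 yields both upper bounds, and Lemmas 1 and 4 yield the lower bound. The argument used only one exponent and one ball, which proves the last assertion. ∎

**Remark 1.** Without noise, $n$ samples on an arbitrarily short arc give the rate $\exp(-n^{1/d+o(1)})$. By Lemma 4, spreading them over the workspace cannot improve the exponent. With fixed positive noise, the rate is $\exp(-(\log n)^{1/d+o(1)})$. This is slower than every negative power of $n$, but it absorbs the polylogarithmic factors in the usual GP confidence bounds.

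**Remark 2.** With the inputs held fixed, no regression method has a better worst-case exponent. Add the function $f$ of Lemma 4 to one component of $V$. The two label distributions have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. For one of the two profiles, any estimator errs on $U$ by at least $\|f\|_U/2$ with probability at least $1/4$.

**Remark 3.** Some profiles must be excluded. The planar field $\mathrm k_0(x)(-x_2,x_1)$ has the unit circle as an orbit, and $\mathrm k_0(x)(|x|^2-1)\in\mathcal H$ vanishes on it. With data on this circle, the variance at each point off it stays bounded away from zero. Theorem 2 does not decide whether a given profile lies in $\mathcal G$, and it is not a probability-one statement. Its constants depend on the profile, the arc, $\mathcal X$ and $\beta$, and they may be very large.

## 6. Application to Visual Pursuit

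Let the target switch among finitely many profiles $V_\psi\in\mathcal H^d$. Model $\psi$ is trained on $n$ samples from one arc $\mathcal A_\psi\subset\mathcal X$ of $V_\psi$, as in Assumption 2. Its posterior mean and variance are $\mu_\psi$ and $\Sigma_\psi$.

### 6.1 Bound for Known Switching

Let $\mathcal M=SE(3)$. The controller of Omainska et al. (2022) has a control error $(R_c,p_c)$ and an estimation error $(R_e,p_e)=\bar x^{-1}x$, where $\bar x$ is the estimated target pose. Put $e_j=(p_j,\tfrac12(R_j-R_j^\top)^\vee)$, where $\vee$ inverts the hat map. Let $e=(e_c,e_e)$ and
$$S=\tfrac12\sum_{j\in\{c,e\}}\big(|p_j|^2+\operatorname{tr}(I-R_j)\big).$$
Their stability proofs show that, when the controller uses the model of the active profile,

$$\dot S\le-\lambda_K|e|^2+|e_e|\,|V_\psi(x)-\mu_\psi(\bar x)|, \tag{15}$$

where $\lambda_K>0$ is set by the gains. Let $L_V$ be a common Lipschitz constant of the profiles on $\mathbb R^{12}$.

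**Corollary 2.1.** Let all $V_\psi\in\mathcal G$, let $\lambda_K>2L_V$ and $0<\beta<1/6$, and let $L$ be large. With probability at least $1-\exp(-L^\beta)$ over the training noise, the following holds for every known switching signal with locally finitely many switches. Each closed-loop solution whose two error angles stay below $\pi/2$, and whose estimate $\bar x$ stays in $\mathcal X$, satisfies
$$\limsup_{t\to\infty}|e(t)|\le\exp(-L^\beta).$$

*Proof.* For angles $\vartheta$ below $\pi/2$ we have $\frac12\sin^2\vartheta\le1-\cos\vartheta\le\sin^2\vartheta$. Hence $\frac12|e|^2\le S\le|e|^2$ and $|x-\bar x|\le2|e_e|$.

Put $\tilde\lambda=\lambda_K-2L_V$ and $\varepsilon=\max_\psi\|V_\psi-\mu_\psi\|_{\mathcal X}$. Then (15) gives
$$\dot S\le-\tilde\lambda|e|^2+\varepsilon|e|\le-\tfrac12\tilde\lambda S+\varepsilon^2/(2\tilde\lambda).$$
Thus $\limsup|e|\le\sqrt2\,\varepsilon/\tilde\lambda$. Apply (14) with an exponent in $(\beta,1/6)$, followed by Markov's inequality. ∎

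The target need not return to any training arc for this bound to hold.

### 6.2 Switching Estimation

With a common noise level and no hysteresis, the switching estimate of Omainska et al. (2022) is

$$\bar\psi(x)=\operatorname*{argmin}_\psi\ \frac{\Sigma_\psi^{1/2}(x)}{\max_{\mathcal X}\Sigma_\psi^{1/2}} . \tag{16}$$

For generic profiles, Theorem 2 makes every variance tend to zero on all of $\mathcal X$. So a fixed threshold on the variance itself eventually stops separating the models. The comparison (16) still separates them on the training arcs. This holds on either pose space and needs no genericity.

**Theorem 3.** Fix $\sigma>0$ and $\delta>0$. For all large $n$, we have $\bar\psi(x)=\psi$ at every $x\in\mathcal X$ that lies within $n^{-1/2}$ of $\mathcal A_\psi$ and at distance at least $\delta$ from the other arcs.

*Proof.* Let $f$ belong to the set $\mathcal E$ of model $\psi$. By (H1) and Bernstein's approximation theorem, $f(x(t))$ is within $1/n$ on $[0,T]$ of a polynomial $P$ of degree at most $k=\lceil C\log n\rceil$. By Markov's polynomial inequality, $|P|$ is at least half its maximum on an interval of length $T/(4k^2)$. This interval contains at least $n/(8k^2)$ sampling times. Since $\sum_if(x_i)^2\le\sigma^2$, we obtain $\max|P|\le Ck/\sqrt n$. The unit ball of $\mathcal H$ is uniformly Lipschitz, so
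$$\Sigma_\psi^{1/2}(x)\le Cn^{-1/2}\log n .$$

Now let $\psi'\ne\psi$, and consider
$$f_m(x')=\mathrm k(x',x)\Big(1-\frac{|x'-x|^2}{(\operatorname{diam}\mathcal X)^2}\Big)^m .$$
We have $f_m(x)=1$ and $|f_m|\le e^{-cm}$ on $\mathcal A_{\psi'}$. By (H2) and translation invariance, $\|f_m\|_{\mathcal H}\le e^{Cm\log m}$. Take $m=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small. Lemma 1 gives
$$\Sigma_{\psi'}^{1/2}(x)\ge\big(\|f_m\|_{\mathcal H}^2+n\sigma^{-2}e^{-2cm}\big)^{-1/2}\ge n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big).$$

By Lemma 4, each denominator in (16) lies between $\exp(-C(\log n)^{1/d}\log\log n)$ and $1$. The score of $\psi$ divided by the score of $\psi'$ is therefore at most
$$C\log n\cdot\exp\Big(C(\log n)^{1/d}\log\log n-\frac{c\log n}{\log\log n}\Big).$$
Since $d\ge2$, this tends to zero, uniformly in $x$. ∎

**Remark 4.** The rule (16) depends only on the pose. Theorem 3 therefore identifies the active profile while the target follows that profile's training arc. It gives no guarantee during the transient after a switch, or for a positive hysteresis threshold.

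## 7. Conclusion

For a generic motion profile in the squared exponential space, every nonconstant arc determines the profile on the whole pose space. GP regression recovers it with the optimal exponent $1/d$, which is $1/6$ for a rigid body. Under known switching and the stated gain and boundedness conditions, this drives the ultimate pursuit error to zero. The variance-based switching estimate remains asymptotically correct on the training arcs, away from their intersections. Explicit constants and probabilistic forms of the genericity statement are not addressed here.
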